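\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\theoremstyle{definition} \newtheorem{definition}{Definition}
\theoremstyle{plain} \newtheorem{assumption}{Assumption}
\theoremstyle{plain} \newtheorem{theorem}{Theorem}

\title{Stochastic Gradient Descent with Consistent Gradient Estimators: One Inequality, Summed Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) keeps its usual convergence rates when the gradient estimator is consistent rather than unbiased. The main theorem of Chen and Luss (2018) makes this precise for strongly convex objectives. It bounds both the distance from the $T$-th iterate to the minimizer and the objective error of the averaged iterate. Their proof uses four lemmas, two separately derived recursions, and an induction. We obtain both bounds, with the same step sizes and constants, by summing one inequality twice. No induction and no condition on the initial distance are needed. The argument also exposes an exception. The stated distance bound is false for $T=2$, where it must be doubled, and true for every other $T$. The same inequality yields the two companion theorems for strongly convex objectives and a corrected bound for convex ones.
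\end{abstract}

\section{Introduction}
Consider minimizing a function $f$ over a convex set $S$ by the iteration
\begin{equation}\label{eqn:sgd}
w_{k+1}=\Pi_S(w_k-\gamma_kg_k),\qquad k=1,\ldots,T,
\end{equation}
where $\Pi_S$ is the Euclidean projection, $\gamma_k>0$ is a step size, and $g_k$ estimates a subgradient of $f$ at $w_k$. Classical theory takes $g_k$ to be unbiased. Motivated by learning on graphs, where unbiased estimates are costly, \citet{Chen2018} ask instead that $g_k$ concentrate around a subgradient as the sample size grows. This paper concerns their principal convergence result, Theorem~2, which treats strongly convex $f$.

\subsection{Limitation of Induction and Remedy: A Second Summation}
Chen and Luss prove their two bounds separately. The bound for the averaged iterate comes from a telescoping sum. For the distance, they derive a second recursion, propose a bound, and verify it by induction. This is the longest argument in their paper, and its base case calls for an extra hypothesis. It also has a gap. With $l$ the modulus of strong convexity and $\delta$ the relative gradient error, the induction hypothesis is multiplied by
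\[
1-\frac{2l-\delta}{(l-\delta)k},
\]
which is negative for $k=1$ and $k=2$.

The second recursion and the induction can both be dropped. The inequality behind the averaged bound has an error term $b_k$, and the claimed distance bound is exactly $b_T/(l-\delta)$. After multiplication by $k-1$, the same inequality telescopes again. All that remains is to notice that $(k-1)b_k$ increases with $k$.

\subsection{Distinctions from Earlier Analyses}
The tools are classical. The unweighted sum goes back to \citet{Hazan2007}. Paying for gradient error with part of the strong convexity appears in \citet{Devolder2013}, and we make the same split as Chen and Luss. Linear weights are the device of \citet{Lacoste2012}. Equivalent factors arise when \citet{Rakhlin2012} unroll the distance recursion in their high-probability analysis.

The shortest related proofs known to us pair each step size with one sequence of weights, and they do not give the present theorem. Let $G$ bound the subgradients. For the step size $1/(lk)$, uniform weights give a squared distance bound with an extra factor $1+\log T$ \citep{Lacoste2012,Grimmer2023}. Linear weights remove the logarithm, but they are applied to a step size about twice as large, and give about $4G^2/(l^2T)$ instead of $G^2/(l^2T)$ \citep{Lacoste2012,Habring2026}. For subgradients with relative error, \citet{Alkousa2026} use the step size $4/[l(k+1)]$ and bound a weighted average. We keep the step size of Chen and Luss and apply both sequences of weights to it.

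\subsection{Contributions of This Work}
The main contribution is the short proof in Appendix~\ref{sec:proof}. It covers every case in which the original statement is true, and it gives the best possible correction factor in the one remaining case. We also derive Theorems~3 and~4 of \citet{Chen2018} without change, and correct a constant in their Theorem~5.

\section{Setting and Notations}
Let $f:\real^d\to\real$ be convex, let $S\subseteq\real^d$ be closed and convex, and let $w_1\in S$. Let $w^*\in S$ satisfy $0\in\partial f(w^*)$. This holds for a minimizer in the interior of $S$, which is the setting of Chen and Luss. We write $h_k\in\partial f(w_k)$ for the subgradient that $g_k$ estimates, and $\overline{w}_T=\frac1T\sum_{k=1}^Tw_k$.

If $p=\Pi_S(v)$, the segment from $p$ to $w^*$ lies in $S$, so the minimality of $\|v-p\|$ gives $\langle v-p,p-w^*\rangle\ge0$. Expanding $\|(v-p)+(p-w^*)\|^2$ then shows that
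\begin{equation}\label{eqn:proj}
\|\Pi_S(v)-w^*\|\le\|v-w^*\|.
\end{equation}

\begin{definition}\label{def:sc}
The function $f$ is \emph{$l$-strongly convex}, where $l>0$, if
\[
f(w)\ge f(u)+\langle h,w-u\rangle+\tfrac l2\|w-u\|^2
\quad\text{for all } u,w\in\real^d \text{ and } h\in\partial f(u).
\]
\end{definition}

\begin{definition}
The function $f$ is \emph{$L$-smooth} if it has an $L$-Lipschitz gradient on $\real^d$.
\end{definition}

\section{Convergence Results}

\subsection{Assumptions}
The two assumptions of \citet{Chen2018} are in force throughout.

\begin{assumption}\label{assp:tail}
There are constants $C_k>0$ and a nonnegative function $\tau$ such that the estimator $g_k$, computed from $N_k$ samples, satisfies
\[
\Pr\big(\|g_k-h_k\|\ge\delta\|h_k\| \,\big\vert\, g_1,\ldots,g_{k-1}\big)\le C_ke^{-N_k\tau(\delta)}
\quad\text{for all } k\ge1,\ \delta>0.
\]
\end{assumption}

\begin{assumption}\label{assp:bound}
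Every subgradient of $f$ at a point of $S$ has norm at most $G$.
\end{assumption}

Each theorem below specifies $\delta$. We fix $\epsilon\in(0,1)$ and, as in the original, take sample sizes
\[
N_k\ge\tau(\delta)^{-1}\log(TC_k/\epsilon).
\]
The probability in Assumption~\ref{assp:tail} is then at most $\epsilon/T$. By a union bound and Assumption~\ref{assp:bound}, with probability at least $1-\epsilon$,
\begin{equation}\label{eqn:event}
\|g_k-h_k\|\le\delta\|h_k\|\le\delta G\qquad\text{for } k=1,\ldots,T.
\end{equation}
All further reasoning is deterministic and takes place on this event.

\subsection{Results}
For unbiased estimators, an $O(1/T)$ bound on the expected squared distance is usually proved by induction; see \citet{Nemirovski2009} and Lemma~1 of \citet{Rakhlin2012}. The counterpart for consistent estimators is Theorem~2 of Chen and Luss, which we state with the necessary correction.

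\begin{theorem}\label{thm:main}
Let $f$ be $l$-strongly convex and $0<\rho<l$. Set $\delta=\rho/T$ and $\gamma_k=[(l-\delta)k]^{-1}$. With probability at least $1-\epsilon$,
\begin{equation}\label{eqn:avg}
f(\overline{w}_T)-f(w^*)\le\frac{G^2}{2T}\left[\rho+\frac{(1+\rho/T)^2}{l-\rho/T}(1+\log T)\right]
\end{equation}
and, if $T\ne2$,
\begin{equation}\label{eqn:dist}
\|w_T-w^*\|^2\le\frac{G^2}{T}\left[\frac{(1+\rho/T)^2+\rho(l-\rho/T)}{(l-\rho/T)^2}\right].
\end{equation}
If $T=2$, then~\eqref{eqn:dist} holds with its right-hand side doubled.
\end{theorem}

The original statement also assumes $l\le G/\|w_1-w^*\|$, which we do not use. It asserts~\eqref{eqn:dist} for $T=2$ as well. Section~\ref{sec:ex1} shows that this assertion is false and that no factor smaller than two repairs it.

For smooth objectives, a distance bound gives a bound on the objective error of the last iterate. The result is Theorem~3 of Chen and Luss, and it needs no exception.

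\begin{theorem}\label{thm:smooth}
In the setting of Theorem~\ref{thm:main}, suppose that $f$ is also $L$-smooth. For any $T\ge1$, with probability at least $1-\epsilon$,
\[
f(w_T)-f(w^*)\le\frac{LG^2}{2T}\left[\frac{(1+\rho/T)^2+\rho(l-\rho/T)}{(l-\rho/T)^2}\right].
\]
\end{theorem}

A constant step size gives linear convergence to a neighborhood of $w^*$, which is their Theorem~4.

\begin{theorem}\label{thm:const}
In the setting of Theorem~\ref{thm:main}, replace the step size by $\gamma_k=c$, where $0<c<(2l-\delta)^{-1}$. With probability at least $1-\epsilon$,
\[
\|w_T-w^*\|^2\le(1-2cl+c\delta)^{T-1}\|w_1-w^*\|^2+\frac{\delta+c(1+\delta)^2}{2l-\delta}G^2.
\]
\end{theorem}

\subsection{Interpretation}
One step size admits two telescoping sums because strong convexity can be used twice, at $w_k$ and at $w^*$. Put $m=l-\delta$. If it is used only at $w_k$, then $1/(mk)$ is the classical step size for modulus $m$, and uniform weights telescope. If it is also used at $w^*$, the objective error turns into a second multiple of the squared distance. The same step size, read as $2/(2mk)$, is now of the type chosen by \citet{Lacoste2012} for modulus $2m$, and linear weights telescope.

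The second sum produces~\eqref{eqn:dist} with both sides multiplied by $(T-1)(T-2)$. This explains why the first two iterates are special.

\subsection{Remarks}
Without strong convexity, the same one-step inequality and the summation of \citet{Zinkevich2003} give the rate $O(1/\sqrt T)$.

\begin{theorem}\label{thm:convex}
Let $f$ be convex and let $S$ have finite diameter $D$. For $c,\rho>0$, set $\gamma_k=c/\sqrt k$ and $\delta=\rho/\sqrt T$. With probability at least $1-\epsilon$,
\[
f(\overline{w}_T)-f(w^*)\le\frac1{2\sqrt T}\left[\Big(\frac1c+\rho\Big)D^2+G^2\Big(\rho+2c\,(1+\rho/\sqrt T)^2\Big)\right].
\]
\end{theorem}

Theorem~5 of Chen and Luss has $c\sqrt{1+1/T}$ in place of $2c$. That constant rests on the estimate $\sum_{k\le T}k^{-1/2}\le\sqrt{T+1}$, which fails for $T\ge3$. Section~\ref{sec:ex2} shows that the resulting bound fails too.

\section{Numerical Illustrations}
Both examples are one-dimensional and can be checked by hand. In each, $w^*=0$ is interior to $S$ and $g_k=h_k\ne0$, so Assumption~\ref{assp:tail} holds trivially.

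\subsection{Strongly Convex Case}\label{sec:ex1}
For $G>1$, take
\[
f(w)=\tfrac12w^2+(G-1)\max\{w,0\},\qquad S=[-G,1],\qquad w_1=1,\qquad T=2.
\]
Here $l=1$, all subgradients on $S$ lie in $[-G,G]$, and $l\le G/|w_1|$. Since $g_1=G$ and $\gamma_1>1$, we have $w_2\le1-G$, and hence $w_2^2\ge(G-1)^2$. For $G=10$ and $\rho=0.1$, the left-hand side of~\eqref{eqn:dist} is at least $81$, while the right-hand side is below $67$. In general, the right-hand side tends to $G^2/2$ as $\rho\to0$. Letting $G\to\infty$ shows that the factor two is optimal.

\subsection{Convex Case}\label{sec:ex2}
For $T\ge2$, take
\[
f(w)=\max\{w,-2w/3\},\qquad S=[-1/T,\,1-1/T],\qquad w_1=-1/T,\qquad c=3,
\]
so that $G=D=1$. If $k<T$ and $w_k=-1/T$, then $w_{k+1}=-1/T+\min\{1,2/\sqrt k\}>0$. The next step returns to $-1/T$, because $3/\sqrt{k+1}\ge2/\sqrt k$. Therefore
\[
T\,\overline{w}_T=-1+\sum_{k<T,\ k\text{ odd}}\min\{1,2/\sqrt k\}=2\sqrt T+O(1),
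\]
and $\sqrt T f(\overline{w}_T)\to2$. The bound stated by Chen and Luss, multiplied by $\sqrt T$, tends to $5/3+\rho$. It is thus violated when $\rho<1/3$ and $T$ is large.

\section{Concluding Remarks}
Both halves of the strongly convex theorem follow from the inequality that was previously used for only one of them. The two corrections affect constants only, and the rates of \citet{Chen2018} stand. Their Theorems~6 and~7 rest on the descent property of smooth functions rather than on distances, and we have not revisited them. For broader treatments of biased gradients under smoothness, see \citet{Ajalloeian2020} and \citet{Demidovich2023}.

\appendix

\section{Proofs}
We work on the event~\eqref{eqn:event} and write
\[
x_k=w_k-w^*,\qquad r_k=\|x_k\|^2,\qquad m=l-\delta,\qquad b_k=G^2[\delta+\gamma_k(1+\delta)^2].
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
For any positive step sizes and any $k\le T$,
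\begin{equation}\label{eqn:chain}
\begin{aligned}
l\,r_k\le2[f(w_k)-f(w^*)]
&\le2\langle h_k,x_k\rangle-l\,r_k\\
&\le2\langle g_k,x_k\rangle-m\,r_k+\delta G^2\\
&\le(r_k-r_{k+1})/\gamma_k-m\,r_k+b_k.
\end{aligned}
\end{equation}
The first line is Definition~\ref{def:sc} at $u=w^*$ and at $u=w_k$. The second uses $2\langle h_k-g_k,x_k\rangle\le2\delta G\|x_k\|\le\delta G^2+\delta r_k$. The third expands $r_{k+1}\le\|x_k-\gamma_kg_k\|^2$, which is~\eqref{eqn:proj}, and uses $\|g_k\|\le(1+\delta)G$. Since $0<m<l$ and $\gamma_k=1/(mk)$, we obtain
\begin{equation}\label{eqn:key}
m\,r_k\le2[f(w_k)-f(w^*)]\le m[(k-1)r_k-k\,r_{k+1}]+b_k.
\end{equation}

\paragraph{First sum.}
Add the right inequality of~\eqref{eqn:key} over $k=1,\ldots,T$. The brackets on the right add up to $-Tr_{T+1}\le0$, so convexity gives $f(\overline{w}_T)-f(w^*)\le\frac1{2T}\sum_{k=1}^Tb_k$. As $\sum_{k=1}^T1/k\le1+\log T$, this proves~\eqref{eqn:avg}.

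\paragraph{Second sum.}
Inequality~\eqref{eqn:dist} says that $m\,r_T\le b_T$. Note that
\[
(k-1)b_k=G^2\big[\delta(k-1)+(1-1/k)(1+\delta)^2/m\big]
\]
increases with $k$. Comparing the two ends of~\eqref{eqn:key} and multiplying by $k-1$ therefore gives
\[
m\big[k(k-1)r_{k+1}-(k-1)(k-2)r_k\big]\le(k-1)b_k\le(T-1)b_T.
\]
For $T\ge3$, add this over $k=2,\ldots,T-1$ to get
\[
(T-1)(T-2)\,m\,r_T\le(T-1)(T-2)\,b_T,
\]
which is~\eqref{eqn:dist}. Finally, \eqref{eqn:key} at $k=1$ gives $m(r_1+r_2)\le b_1$. This settles $T=1$, and it settles $T=2$ because $b_1\le2b_2$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}
The claim is $2[f(w_T)-f(w^*)]\le Lb_T/m$. Integrating the gradient along a segment gives
\begin{equation}\label{eqn:smooth}
f(w)\le f(u)+\langle\nabla f(u),w-u\rangle+\tfrac L2\|w-u\|^2.
\end{equation}
Taking $u=w^*$ shows that $m\,r_T\le b_T$ suffices. By Theorem~\ref{thm:main}, only $T=2$ remains.

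If $L(1+\delta)^2\ge2m$, then $Lb_2\ge G^2$, and the first line of~\eqref{eqn:chain} gives
\[
2[f(w_2)-f(w^*)]\le2G\|x_2\|-l\|x_2\|^2\le G^2/l\le Lb_2/m.
\]
Otherwise, $1/L>(1+\delta)^2/(2m)$. Since $w^*$ minimizes $f$ on $\real^d$, inequality~\eqref{eqn:smooth} with $u=w_1$ and $w=w_1-h_1/L$ gives $2[f(w_1)-f(w^*)]\ge\|h_1\|^2/L$. By~\eqref{eqn:event}, the derivation of~\eqref{eqn:key} at $k=1$ is valid with $\|h_1\|$ in place of $G$. Hence
\[
m\,r_2\le\|h_1\|^2\left[\delta+\frac{(1+\delta)^2}{m}-\frac1L\right]
\le\|h_1\|^2\left[\delta+\frac{(1+\delta)^2}{2m}\right]\le b_2,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:const}}
The two ends of~\eqref{eqn:chain} give $r_{k+1}\le q\,r_k+c\,b_1$, where $q=1-c(2l-\delta)\in(0,1)$. Iterating, we get $r_T\le q^{T-1}r_1+c\,b_1/(1-q)$, which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}
For convex $f$, the chain~\eqref{eqn:chain} holds with $l=0$ and $m=-\delta$. Since $0\le r_k\le D^2$ and $1/\gamma_k$ increases, summation by parts gives $\sum_{k=1}^T(r_k-r_{k+1})/\gamma_k\le D^2/\gamma_T$. Moreover, $\sum_{k=1}^T\gamma_k\le2c\sqrt T$. Summing~\eqref{eqn:chain} and using convexity, we find
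\[
2T[f(\overline{w}_T)-f(w^*)]\le D^2\big(\sqrt T/c+\delta T\big)+G^2\big[\delta T+2c\sqrt T(1+\delta)^2\big].
\]
Substitute $\delta=\rho/\sqrt T$ and divide by $2T$. \qed

\end{document}
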